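# The worth of the third and fourth function evaluation in nonconvex simulation optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simultaneous perturbation Newton methods come in versions that use one, two, three or four function evaluations at a time. We determine what each evaluation is worth when evaluations can share their random numbers. The task is to find an $\epsilon$-stationary point of a possibly nonconvex function $f=\mathbb EF(\cdot,\xi)$ on $\mathbb R^N$, and each sample $\xi$ may be evaluated at no more than $k$ points. The initial optimality gap and the variance of $F$ are bounded, and the derivatives of $F$ of orders $1,\dots,p+1$ have a square-integrable bound. For small $\epsilon$ and $N\ge C\log^8(1/\epsilon)$, we prove that the minimax number of evaluations has order $N^2\epsilon^{-3-3/p}$ for $k=1$, $N\epsilon^{-3-1/p}$ for $k=2$, $N\epsilon^{-3}\min\{\sqrt N,\epsilon^{-1/p}\}$ for $k=3$, and $N\epsilon^{-3}$ for every $k\ge4$. The bounds are tight up to constants that depend on $p$, and the lower bounds cover all adaptive randomized algorithms. In this model, four evaluations per sample are therefore necessary and sufficient for the full benefit of common random numbers.**

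***Index Terms*—Simulation optimization, common random numbers, Hessian estimation, random directions stochastic approximation (RDSA), minimax lower bounds.**

## I. Introduction

Let $F(x,\xi)$ be the output of a simulation with parameter $x\in\mathbb R^N$ and random input $\xi$, and let $f(x)=\mathbb EF(x,\xi)$. The problem studied here is to use simulation outputs alone to

$$\text{find }\hat x\text{ such that }\mathbb E\|\nabla f(\hat x)\|\le\epsilon. \tag{1}$$

Much work on simultaneous perturbation methods concerns how many evaluations are needed at a time to exploit curvature. Spall's Newton scheme uses four [2], [3]. Versions with three, two and one appear in [4], and a random directions version with three appears in [5]. Reddy, Prashanth and Bhatnagar [1] add a feedback term to three-evaluation Hessian estimates and present the saving of one evaluation in four as their main advantage. This raises a question about all algorithms: is anything lost when an evaluation is removed?

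If all evaluations have independent noise, their grouping into iterations does not affect the available information. It does when they share their random input. We therefore allow each sample $\xi$ to be evaluated at up to $k$ points, and we count the total number of evaluations. The case $k=1$ is independent noise.

For Lipschitz convex problems, two evaluations per sample already give the optimal order [6]. For nonconvex problems with Lipschitz gradients, the known upper bounds include $O(N^2\epsilon^{-6})$ with independent noise [7], $O(N\epsilon^{-4})$ with $k=2$ [8], and $O(N\epsilon^{-3})$ with further reuse of samples [9]. Sharp bounds for highly smooth strongly convex objectives under independent noise were obtained recently in [10]; see also [11]. The nonconvex lower bounds of [12]–[14] concern derivative oracles, in dimension polynomial in $1/\epsilon$. We are not aware of an earlier separation of the optimization complexities for $k=2$, $3$ and $4$.

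Table I states our result. It assumes that $f(0)-\inf f\le1$, that $F$ has variance at most one, and that the derivatives of $F$ of orders $1,\dots,p+1$ are bounded by a random variable with second moment at most one.

TABLE I: Minimax number of evaluations for (1), up to constants depending on $p$, for small $\epsilon$ and $N\ge C\log^8(1/\epsilon)$.

| Evaluations per sample | Order $\mathcal T_k$ | What one sample can supply |
|---|---|---|
| $k=1$ | $N^2\epsilon^{-3-3/p}$ | a value |
| $k=2$ | $N\epsilon^{-3-1/p}$ | a first difference |
| $k=3$ | $N\epsilon^{-3}\min\{\sqrt N,\epsilon^{-1/p}\}$ | a second difference along a line |
| $4\le k\le\infty$ | $N\epsilon^{-3}$ | a mixed second difference |

Under these conditions:

(i) The third evaluation improves the exponent of $1/\epsilon$ to three at the price of a factor $\sqrt N$. It gains only a constant factor when $N\ge\epsilon^{-2/p}$.

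(ii) The fourth evaluation gains a factor of order $\min\{\sqrt N,\epsilon^{-1/p}\}$. No choice of perturbations, weights or feedback recovers this factor with three evaluations per sample.

(iii) Further evaluations gain only a constant factor.

The algorithms combine known ideas: recursive momentum [15], normalized steps with extrapolation [16], [17], and Hessian-vector corrections [14], [18]. The main contributions are the lower bounds and the three-evaluation rate. The separation of $k=2$ from $k=3$ occurs only when $N\ll\epsilon^{-2/p}$, so we need a hard objective with many more stages than dimensions. We use gating and squashing in the manner of [12], arranged on a tree so that coordinates can be reused. Multilevel constructions in logarithmic dimension were given in [19] for gradient and Hessian queries. Here each stage must also remain hidden by smooth noise from any $k$ adaptively chosen evaluations of a sample.

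Throughout, $p\ge1$ is a fixed integer, and $c,C$ are positive constants that depend only on $p$ and may change between lines. Vector norms are Euclidean, and derivatives are measured in operator norm.

## II. Algorithm with three evaluations per sample

All our algorithms maintain an estimate $\overline G_n$ of $\nabla f(x_n)$ and perform the updates

$$x_{n+1}=x_n+av_n,\qquad \overline G_{n+1}=(1-b)\overline G_n+W_n. \tag{2}$$

Here $v_n=-\overline G_n/\|\overline G_n\|$, or a fixed unit vector if $\overline G_n=0$. The vector $W_n$ is an estimate, from fresh samples, of

$$D_n=\nabla f(x_{n+1})-(1-b)\nabla f(x_n). \tag{3}$$

> **Algorithm 1** Common structure of the algorithms.
>
> **Input:** step-sizes $a,b$ and iteration count $M$. Set $x_0=\overline G_0=0$.
>
> **for** $n=0,\dots,M-1$: compute $x_{n+1}$, form $W_n$ by (6), (8) or (9), and update $\overline G_{n+1}$.
>
> **Return** a uniformly chosen point among $x_0,\dots,x_{M-1}$.

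Below, $d$ is uniform on the unit sphere, $w$ is uniform on the unit ball, and $U$ is uniform on $[0,1]$. Each estimate uses independent copies of these variables and of $\xi$, unless stated otherwise.

*a) **Gradient estimate**:* Two evaluations of one sample give

$$\widehat\nabla f(x)=Nd\,\frac{F(x+\delta d,\xi)-F(x,\xi)}{\delta}. \tag{4}$$

*b) **Hessian estimate**:* Only the product of the Hessian with $v_n$ is needed. We take the second difference used in [1], [5], with the perturbation tilted towards $v_n$. Put $\bar x=x_n+Uav_n+\eta w$, and evaluate one sample three times:
$$y=F(\bar x,\xi),\qquad y^\pm=F(\bar x\pm\delta(v_n+d),\xi).$$
The estimate is

$$\widehat{Hv}_n=\frac N2\,d\,\frac{y^++y^--2y}{\delta^2}. \tag{5}$$

*c) **Feedback term**:* The Hessian estimate corrects $\overline G_n$ for the movement of the iterate:

$$W_n=b\,\widehat\nabla f(x_n)+a\,\widehat{Hv}_n. \tag{6}$$

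*d) **Step-sizes**:* Let $\bar\epsilon=c\epsilon$ for a small constant $c$. Each algorithm has a variance parameter $V$ and a length $h\le1$, which determine

$$b=\frac{\bar\epsilon^2}{V},\quad a=bh,\quad M=\Big\lceil\frac1{a\bar\epsilon}\Big\rceil,\quad \eta=b\bar\epsilon,\quad \delta=\frac{\eta\bar\epsilon}{N^2}. \tag{7}$$

For (6), take $V=N$ and $h=N^{-1/2}$.

## III. Algorithms with four, two and one evaluations per sample

*a) **Four evaluations**:* Take $V=N$ and $h=1$. Use (4) at two points with the same $d$ and $\xi$:

$$W_n=\widehat\nabla f(x_{n+1})-(1-b)\widehat\nabla f(x_n). \tag{8}$$

*b) **Two evaluations**:* Take $V=N$ and $h=\bar\epsilon^{1/p}$. Let $l_0,\dots,l_p$ be the Lagrange polynomials for the nodes $s_i=i/p$. Put $\alpha_i=(l_i(b)-(1-b)l_i(0))/b$, so that $|\alpha_i|\le C$. With independent estimates (4), set

$$W_n=b\sum_{i=0}^p\alpha_i\,\widehat\nabla f(x_n+s_ihv_n). \tag{9}$$

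*c) **One evaluation**:* Take $h=\bar\epsilon^{1/p}$ and $V=N^2/h^2$. Use (9), replacing (4) by the following estimate, in which the $\xi_i$ are independent:

$$\widehat\nabla f(x)=\frac Nh\,d\sum_{i=0}^p l_i'(0)\,F(x+s_ihd,\xi_i). \tag{10}$$

## IV. Convergence analysis

The problem class is defined by three assumptions.

- **(C1)** $f(0)-\inf f\le1$.
- **(C2)** $\operatorname{Var}F(x,\xi)\le1$ for all $x$.
- **(C3)** $F(\cdot,\xi)\in C^{p+1}$, and $\|\nabla^jF(x,\xi)\|\le L(\xi)$ for all $x$ and $1\le j\le p+1$, where $\mathbb EL(\xi)^2\le1$.

In particular, $\|\nabla^jf\|\le1$ for these $j$.

Let $\xi_1,\xi_2,\dots$ be unobserved independent samples. At each time $t\le T$, a *$k$-evaluation algorithm* chooses a point $X_t$ and an index $I_t$, and observes the real number $F(X_t,\xi_{I_t})$. Each index may be used at most $k$ times, at any moments of the run. The choices and the output $\hat x=X_{T+1}$ are measurable functions of earlier observations and an independent seed. Let $T_k(N,\epsilon)$ be the least $T$ for which such an algorithm achieves (1) on every problem satisfying (C1)–(C3).

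**Lemma 1.** ***(Bias and variance)*** *Let $\mathcal F_n$ be the history before $W_n$ is formed. Under (C1)–(C3), each of the four algorithms satisfies*
$$\|\mathbb E[W_n\mid\mathcal F_n]-D_n\|\le Cb\bar\epsilon,\qquad \mathbb E[\|W_n\|^2\mid\mathcal F_n]\le Cb^2V.$$

*Proof.* All expectations are conditional on $\mathcal F_n$. For a fixed vector $g$, the vector $Ndd^\top g$ has mean $g$ and second moment $N\|g\|^2$. By Taylor's theorem, estimate (4) satisfies

$$\|\widehat\nabla f(x)-Ndd^\top\nabla F(x,\xi)\|\le N\delta L(\xi)\le b\bar\epsilon L(\xi). \tag{11}$$

It therefore has bias at most $b\bar\epsilon$ and second moment at most $CN$. We also use the standard identity

$$\nabla_x\,\mathbb E\varphi(x+rw)=\frac Nr\,\mathbb E[\varphi(x+rd)\,d]\qquad(\varphi\text{ continuous},\ r>0). \tag{12}$$

*Four evaluations.* Both claims follow from (11) and the bound
$$\|\nabla F(x_{n+1},\xi)-(1-b)\nabla F(x_n,\xi)\|\le(a+b)L(\xi).$$

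*Three evaluations.* We have $\|\widehat{Hv}_n\|\le2NL(\xi)$. Hence $\mathbb E\|W_n\|^2\le C(b^2N+a^2N^2)\le Cb^2N$.

Let $f_\eta(x)=\mathbb Ef(x+\eta w)$. Then $\|\nabla f_\eta-\nabla f\|\le\eta$, and (12), applied to second derivatives of $f$, gives $\|\nabla^3f_\eta\|\le N/\eta$. Odd moments of $d$ vanish, so for symmetric $H$,
$$\mathbb E\Big[\frac N2\,d\,(v+d)^\top H(v+d)\Big]=Hv.$$
Averaging (5) over $(\xi,w)$, then $d$, then $U$, gives
$$a\,\mathbb E\widehat{Hv}_n=\nabla f_\eta(x_{n+1})-\nabla f_\eta(x_n)+O(aN^2\delta/\eta).$$
The bias bound follows from (7).

*Two evaluations.* Every polynomial $\varphi$ of degree at most $p$ satisfies
$$\varphi(b)-(1-b)\varphi(0)=b\sum_i\alpha_i\varphi(s_i).$$
The function $\varphi(s)=\nabla f(x_n+shv_n)$ differs from its Taylor polynomial of degree $p-1$ by at most $(sh)^p$. It therefore satisfies the identity up to an error $Cbh^p=Cb\bar\epsilon$. The left side is $D_n$, so both claims follow from (11).

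*One evaluation.* By (12), the mean of (10) is $\sum_i l_i'(0)s_i\,\mathbb E\nabla f(x+s_ihw)$. Polynomials of degree at most $p-1$ satisfy $\sum_i l_i'(0)s_i\varphi(s_i)=\varphi(0)$. Thus (10) has bias at most $Ch^p$. Its second moment is at most $CN^2/h^2$, by (C2), $\sum_i l_i'(0)=0$ and $\|\nabla f\|\le1$. The argument for two evaluations now applies. □

**Theorem 2.** ***(Upper bounds)*** *For the class (C1)–(C3), all $N\ge1$, $0<\epsilon\le1$ and $1\le k\le\infty$, we have $T_k(N,\epsilon)\le C\mathcal T_k$.*

*Proof.* The error $e_n=\overline G_n-\nabla f(x_n)$ satisfies $\|e_0\|\le1$ and $e_{n+1}=(1-b)e_n+W_n-D_n$. Split $W_n-D_n$ into its conditional mean and a martingale difference. Lemma 1 gives
$$\mathbb E\|e_n\|\le(1-b)^n+C\bar\epsilon+C\sqrt{bV}\le(1-b)^n+C\bar\epsilon.$$
Smoothness and the definition of $v_n$ give
$$f(x_{n+1})\le f(x_n)-a\|\nabla f(x_n)\|+2a\|e_n\|+a^2/2.$$
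Summing and using (C1), we obtain
$$\frac1M\sum_{n<M}\mathbb E\|\nabla f(x_n)\|\le\frac1{aM}+\frac2{bM}+C\bar\epsilon+\frac a2\le C\bar\epsilon\le\epsilon.$$
The number of evaluations is at most $CM\le CV/(h\epsilon^3)$. This gives Table I. For $k=3$, use the cheaper of (6) and (9). □

## V. Lower bounds

In this section $\epsilon\le c$ and $N\ge C\log^8(1/\epsilon)$. Since $T_k$ is nonincreasing in $k$, it suffices to treat $k\in\{1,2,3,\infty\}$.

The objective hides a sequence of random directions, called keys, which must be found in order. For $k\le3$, the noise is built from random affine functions, like those in the experiments of [1], and random multiples of squared norms. Three distinct points can cancel all affine functions only if they are collinear, and then they cannot cancel $\|x\|^2$. The four vertices of a rectangle cancel both. Lemma 4 makes the three-point obstruction quantitative.

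*a) **Parameters**:* Constants $C_1\ge1$ and $c_1\le1$ are fixed in Lemma 3. Put $\ell_0=(C_1\epsilon)^{1/p}$ and

$$\ell=\begin{cases}\ell_0,&k=1,2,\\ \max\{\ell_0,N^{-1/2}\},&k=3,\\ 1,&k=\infty,\end{cases}\qquad A=30\epsilon\ell. \tag{13}$$

Let $K=2^S$ be the largest power of two not exceeding $c_1/A$, and let $J=2S+1$. The conditions on $\epsilon$ and $N$ give

$$\epsilon\le\ell\le1,\quad 2\le K\le\epsilon^{-2},\quad J\le C\log(1/\epsilon),\quad\text{and }\ \ell J^4\le\tfrac12\text{ if }k\le3. \tag{14}$$

*b) **Blocks and keys**:* Split $x$ into blocks $x^{(1)},\dots,x^{(J)}$ of dimensions $N_m$, with $N_1,N_2\ge N/4$ and all $N_m\ge N/(4J)$. Define
$$r_m=(5/4)^m,\qquad \rho(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad q_m(x)=\rho\Big(\frac{x^{(m)}}{\ell r_m}\Big).$$
The map $\rho$ is a projection of $y\mapsto y/\|y\|$ evaluated at $y=(1,v)$. By homogeneity, in every dimension,

$$\|\nabla^j\rho(v)\|\le C(1+\|v\|)^{-j},\qquad 0\le j\le p+1. \tag{15}$$

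Take a complete binary tree with $K$ leaves. A node $\nu$ has height $s(\nu)$, which is zero for leaves. An internal node has left child $\nu0$ and right child $\nu1$. The root and the left children use block $m(\nu)=2s(\nu)+1$, and the right children use block $m(\nu)=2s(\nu)+2$.

Give each node an independent key $u_\nu\sim\mathcal N(0,I/N_{m(\nu)})$ in its block, and put
$$\theta_\nu(x)=\langle u_\nu,q_{m(\nu)}(x)\rangle.$$
A key is *typical* if $0.9\le\|u_\nu\|^2\le1.1$. A point $x$ *hits* $\nu$ if $\theta_\nu(x)>1/16$.

*c) **Objective**:* Fix smooth nondecreasing gates $\chi,\phi,\psi:\mathbb R\to[0,1]$ that rise from $0$ to $1$ on $[\frac2{32},\frac3{32}]$, $[\frac4{32},\frac5{32}]$ and $[\frac6{32},\frac7{32}]$, respectively. Write $\chi_\nu=\chi(\theta_\nu)$, and similarly $\phi_\nu$ and $\psi_\nu$. Let
$$R_\nu=r_{m(\nu)}(2+\theta_\nu),\qquad B_0=0,\qquad B_s=2B_{s-1}+8r_{2s}.$$
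For a leaf, put $\kappa_\nu=1$ and $\Gamma_\nu=R_\nu$. For an internal node, put

$$\begin{aligned}\kappa_\nu&=\chi_\nu+(1-\chi_\nu)\psi_{\nu0}\psi_{\nu1},\\ \Gamma_\nu&=\phi_\nu B_{s(\nu)}+(1-\phi_\nu)(\Gamma_{\nu0}+\psi_{\nu0}\Gamma_{\nu1})+\kappa_\nu R_\nu.\end{aligned} \tag{16}$$

As $\theta_\nu$ increases, $\chi_\nu$ first secures the reward $R_\nu$. Then $\phi_\nu$ releases the blocks used below $\nu$, and finally $\psi_\nu$ exposes the next key. The objective is

$$f(x)=A\Big[\sum_{m=1}^Jr_m\sqrt{1+\|x^{(m)}\|^2/(\ell r_m)^2}-\Gamma_{\rm root}(x)\Big]. \tag{17}$$

Define weights by $w_{\rm root}=1$, $w_{\nu0}=w_\nu(1-\phi_\nu)$ and $w_{\nu1}=w_{\nu0}\psi_{\nu0}$. The weight $w_\nu$ does not involve $u_\nu$. Unrolling (16) gives

$$\Gamma_{\rm root}=\sum_\nu w_\nu\big(\phi_\nu B_{s(\nu)}+\kappa_\nu R_\nu\big). \tag{18}$$

**Lemma 3.** ***(Properties of the objective)*** *For suitable $C_1,c_1$, the following hold when all keys are typical.*

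*(i) $f(0)-\inf f\le1$, and $\|\nabla^jf\|\le1/2$ for $1\le j\le p+1$.*

*(ii) $\|\nabla f(x)\|\ge3\epsilon$ whenever $x$ does not hit the root.*

*Proof.* **Step 1: Disjoint supports.** Let $\nu,\nu'$ have the same height and different parents, and let $\mu$ be their lowest common ancestor. One of $w_\nu,w_{\nu'}$ contains the factor $1-\phi_{\mu0}$, and the other contains $\psi_{\mu0}$. Their closed supports are therefore disjoint. Near any point, at most two nodes of each height contribute to (18).

**Step 2: Size and derivatives.** We have $0\le R_\nu\le4r_{m(\nu)}$. Induction in (16) gives

$$0\le\Gamma_\nu\le B_{s(\nu)}+4r_{m(\nu)},\qquad \Gamma_{\nu0}+\Gamma_{\nu1}\le B_{s(\nu)}. \tag{19}$$

Since $r_{2s}=(25/16)^s$, we have $B_s\le C2^s$. The sum in (17) is smallest at zero, so $f(0)-\inf f\le CAK\le Cc_1$.

A summand of height $s$ in (18) is a sum of at most three terms. Each is a constant at most $C2^s$ times a product of $[0,1]$-valued factors. Every factor depends on one block $m\ge2s-1$, and there are at most two factors per block. By (15), the $j$th derivative of such a factor is at most $(C/(\ell r_m))^j$. Leibniz's rule bounds the $j$th derivative of the summand by
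$$C2^s\Big(\sum_{m\ge2s-1}\frac C{\ell r_m}\Big)^j\le C\ell^{-j}\,2^s(16/25)^{js}.$$
Now sum over $s$, using Step 1, $2(16/25)<\sqrt2$ and $2(16/25)^2<1$. The sum in (17) has gradient at most $\sqrt J/\ell$, and $j$th derivative at most $C\ell^{-j}$ for $j\ge2$. Therefore
$$\|\nabla f\|\le\frac{CA\sqrt K}\ell\le C\sqrt{c_1},\qquad \|\nabla^jf\|\le CA\ell^{-j}\le\frac C{C_1}\quad(2\le j\le p+1).$$
Choosing $c_1$ small and $C_1$ large proves (i).

**Step 3: Locating an active node.** Suppose $x$ does not hit the root. Descend from the root, maintaining $w_\nu=1$ and $\theta_\nu\le1/4$, and stop when $\kappa_\nu=1$. If $\kappa_\nu<1$, then $\phi_\nu=0$ and $\psi_{\nu0}\psi_{\nu1}<1$. Move to $\nu0$ if $\psi_{\nu0}<1$, and to $\nu1$ otherwise. Both properties are preserved, and the descent stops at a leaf at the latest.

Let $\nu$ be the final node and $m=m(\nu)$. Regard the $\theta$'s as independent variables. By (19), every term produced by differentiating a gate in (16) has a nonnegative total coefficient. Hence
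$$\partial\Gamma_{\rm root}/\partial\theta_\nu\ge w_\nu\kappa_\nu r_m=r_m.$$

Any other node $\nu'$ using block $m$ has a different parent $\mu$, and $\theta_{\nu'}$ enters $\Gamma_{\rm root}$ only through $w_\mu\Gamma_\mu$. Step 1 gives $w_\mu(1-\phi_\mu)=w_{\mu0}=0$. So either $w_\mu=0$ or $\phi_\mu=\chi_\mu=1$. In both cases $\partial\Gamma_{\rm root}/\partial\theta_{\nu'}=0$.

**Step 4: The gradient in block $m$.** Write $q=q_m(x)$, $u=u_\nu$, $\theta=\theta_\nu$ and $\alpha=\sqrt{1-\|q\|^2}$. The Jacobian of $\rho$ is $\alpha(I-qq^\top)$. By Step 3, block $m$ of $\nabla f$ equals $30\epsilon g$, where $g=q-\lambda\alpha(u-\theta q)$ for some $\lambda\ge1$. We compute
$$\langle g,q-u\rangle=1-\alpha^2-\theta+\lambda\alpha\big(\|u\|^2-\theta^2-\theta\alpha^2\big).$$
If $\theta\le0$, then $\theta^2\le\|u\|^2(1-\alpha^2)$ shows that this is at least $1-\alpha^2+0.9\alpha^3\ge1/4$. If $0<\theta\le1/4$, it is at least $3/4-\alpha^2+\alpha/2\ge1/4$. Since $\|q-u\|\le5/2$, we obtain $\|g\|\ge1/10$, proving (ii). □

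*d) **Noise**:* Define
$$\Phi_\nu=\begin{cases}w_\nu\, q_{m(\nu)},&\nu\text{ a leaf},\\ w_\nu\psi_{\nu0}\psi_{\nu1}\,q_{m(\nu)},&\nu\text{ internal}.\end{cases}$$
Let $F=f+Z$. In the following formulas, $\sigma>0$ is a small constant, the $\omega$'s are $\mathcal N(0,1)$, and the $\zeta$'s are $\mathcal N(0,I/N)$ in the relevant block. These variables are independent and together form the sample $\xi$.

For $k\le3$, put $z_m(x)=\rho(m^4x^{(m)}/r_m)$ and

$$Z(x)=\sigma\Big[\omega_0+\sum_{m=1}^J\frac{\langle\zeta_m,z_m(x)\rangle+\omega_m\|z_m(x)\|^2}{m}\Big]. \tag{20}$$

For $k=\infty$, put

$$Z(x)=\sigma\sum_{\nu\text{ leaf}}\langle\zeta_\nu,\Phi_\nu(x)\rangle. \tag{21}$$

**Lemma 4.** ***(The noise masks each leaf)*** *For small $\sigma$ and typical keys, $F$ satisfies (C1)–(C3). Moreover, let $\nu$ be a leaf, and suppose the keys other than $u_\nu$ are typical. For any finite set of at most $k$ points $x_i$ and any real coefficients $\lambda_i$,*

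$$\Big\|\sum_i\lambda_i\Phi_\nu(x_i)\Big\|^2\le\Lambda^2\operatorname{Var}\Big(\sum_i\lambda_iZ(x_i)\Big), \tag{22}$$

*where $\Lambda=C$ for $k=1$, and $\Lambda=C\sqrt N/\ell$ for $k\ge2$.*

*Proof.* **Step 1: The assumptions.** The field (20) has variance at most $C\sigma^2$. For $1\le j\le p+1$, its $j$th derivative is bounded everywhere by
$$C\sigma\sum_m(\|\zeta_m\|+|\omega_m|)(m^4/r_m)^j,$$
which has $L^2$ norm at most $C\sigma$.

In (21) we have $\ell=1$, and at most two terms are nonzero near any point. As in Lemma 3, the value and derivatives of $Z$ are bounded by $C\sigma\max_\nu\|\zeta_\nu\|$. Since $\mathbb E\exp(N\|\zeta_\nu\|^2/4)\le2^{N/2}$, we have
$$\mathbb E\max_\nu\|\zeta_\nu\|^2\le C(1+N^{-1}\log K)\le C.$$
Lemma 3(i) now gives (C1)–(C3).

For $k=\infty$, inequality (22) follows by keeping only the variance due to $\zeta_\nu$. For $k=1$, keep only the variance due to $\omega_0$. It remains to treat $k=2,3$.

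**Step 2: Expansion in the noise coordinates.** Put $\gamma_m=\ell m^4$, which is at most $1/2$ by (14). Direct substitution shows that $q_m=P_m(z_m)$, where
$$P_m(z)=\frac z{\sqrt{\gamma_m^2+(1-\gamma_m^2)\|z\|^2}}.$$
This is a rescaling of $\rho$, so (15) gives $\|\nabla^jP_m(z)\|\le C(\gamma_m+\|z\|)^{-j}$ for $j=0,1,2$. Write
$$z_{im}=z_m(x_i),\qquad \delta_m=\gamma_m+\|z_{1m}\|,\qquad t_{im}=\|z_{im}-z_{1m}\|/\delta_m.$$
The increment of $P_m$ from $z_{1m}$ to $z_{im}$ is at most $Ct_{im}$, and its first-order Taylor remainder is at most $Ct_{im}^2$. For $t_{im}\le1/2$ this is Taylor's theorem. For $t_{im}>1/2$ it follows from the bounds on $P_m$ and $\nabla P_m(z_{1m})$.

As a function of $(q_1,\dots,q_J)$ on the product of unit balls, $\Phi=\Phi_\nu$ has norm at most one. Its first and second block partial derivatives are at most $C$. Consequently,

$$\|\Phi(x_i)-\Phi(x_1)\|\le C\sum_mt_{im}, \tag{23}$$

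$$\Phi(x_i)=\Phi(x_1)+\sum_mL_m(z_{im}-z_{1m})+E_i. \tag{24}$$

Here the linear maps $L_m$ do not depend on $i$, and
$$\|L_m\|\le C/\delta_m,\qquad \|E_i\|\le C\Big(\sum_mt_{im}\Big)^2\le C\sum_mm^2t_{im}^2.$$

**Step 3: Two points.** Define
$$M_0=\sum_i\lambda_i,\qquad M_{1m}=\sum_i\lambda_iz_{im},\qquad M_{2m}=\sum_i\lambda_i\|z_{im}\|^2.$$
The variance in (22) is $\sigma^2Q^2$, where
$$Q^2=M_0^2+\sum_mm^{-2}\big(\|M_{1m}\|^2/N+M_{2m}^2\big).$$
For any number of points,

$$\frac1{\delta_m}\Big\|\sum_i\lambda_i(z_{im}-z_{1m})\Big\|\le\frac{\|M_{1m}\|}{\gamma_m}+|M_0|. \tag{25}$$

For two points, the left side of (25) is $|\lambda_2|t_{2m}$. Also,
$$\sum_i\lambda_i\Phi(x_i)=M_0\Phi(x_1)+\lambda_2(\Phi(x_2)-\Phi(x_1)).$$
By (23) and Cauchy–Schwarz, this vector has norm at most $C(J+\sqrt N/\ell)Q$. Since $J\le1/\ell$, inequality (22) follows.

**Step 4: Three points.** Two of three real numbers have a nonnegative product. Label the points so that $\lambda_2\lambda_3\ge0$. Then
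$$\sum_{i=2}^3|\lambda_i|t_{im}^2=\frac{\big|M_{2m}-2\langle z_{1m},M_{1m}\rangle+M_0\|z_{1m}\|^2\big|}{\delta_m^2}\le\frac{|M_{2m}|}{\gamma_m^2}+\frac{2\|M_{1m}\|}{\gamma_m}+|M_0|.$$
The equality is the step that fails for four points. Combining this bound with (24), (25) and Cauchy–Schwarz gives
$$\Big\|\sum_i\lambda_i\Phi(x_i)\Big\|\le C\sum_mm^2\Big(|M_0|+\frac{\|M_{1m}\|}{\gamma_m}+\frac{|M_{2m}|}{\gamma_m^2}\Big)\le C\Big(J^3+\frac{\sqrt N}\ell+\frac1{\ell^2}\Big)Q.$$
For $k=3$ we have $J^3\le1/\ell\le\sqrt N$, which proves (22). □

*e) **Hitting times**:* Fix a $k$-evaluation algorithm with budget $T$. Let $\tau_\nu$ be the first $t\le T+1$ at which $X_t$ hits $\nu$, or $\infty$ if there is none. List the nodes in post-order: left subtree, right subtree, parent. Let $\nu^-$ be the predecessor of $\nu$, with the convention $\tau_{\nu^-}=0$ for the first node. Put
$$t_0=\Big\lfloor\frac{c_2N^2}{A^2\Lambda^2}\Big\rfloor,\qquad \pi_T=(T+1)\exp\Big(-\frac N{2^{13}J}\Big),$$
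where $c_2$ is a small constant. For small $\epsilon$ we have $t_0\ge1$.

**Lemma 5.** ***(Cost of one key)*** *Condition on the seed and on all keys except $u_\nu$, and suppose those keys are typical. Then*

$$P\big(\tau_\nu\le\min\{\tau_{\nu^-},T+1\}\big)\le\pi_T. \tag{26}$$

*If $\nu$ is a leaf, then also*

$$P\big(\tau_\nu\le\min\{\tau_{\nu^-}+t_0,T+1\}\big)\le\tfrac1{20}+\pi_T. \tag{27}$$

*Proof.* **Step 1: A linear model.** Write $u=u_\nu$ and $m=m(\nu)$. Let $F^0$ be $F$ with $u$ replaced by zero. At a point that does not hit $\nu$, all three gates of $\nu$ vanish. By (18), $F$ agrees there with

$$\widetilde F(x,\xi)=F^0(x,\xi)-Ar_m\langle u,\Phi_\nu(x)\rangle. \tag{28}$$

The runs on $F$ and $\widetilde F$ have the same points up to and including time $\tau_\nu$. The events in (26) and (27) are therefore the same in both runs, and we analyze the run on $\widetilde F$.

Unless $\nu$ is the first node, $\Phi_\nu$ contains the factor $\psi_{\nu^-}$. Indeed, for an internal node $\nu^-=\nu1$. For a leaf, $\nu^-=\mu0$, where $\mu$ is the lowest ancestor having $\nu$ in its right subtree. Thus $\Phi_\nu(X_t)=0$ for $t<\tau_{\nu^-}$.

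Up to and including time $\tau_{\nu^-}$, the points are consequently those of the run on $F^0$, which is independent of $u$. Each hits $\nu$ with probability at most $\exp(-N_m/512)$. This proves (26).

**Step 2: Information in one evaluation.** Let $\nu$ be a leaf. Represent the sample $\xi$ as a standard Gaussian vector, and write the noise of $F^0$ as $\langle\Psi(x),\xi\rangle$. Under our conditioning, $\Psi$, $\Phi_\nu$ and the mean of $F^0$ are fixed functions.

At time $t$, consider the at most $k$ times $i\le t$ with $I_i=I_t$. Choose coefficients with $\lambda_t=1$ such that $\sum_i\lambda_i\Psi(X_i)$ is orthogonal to the earlier vectors $\Psi(X_i)$ of this sample.

If this sum is zero, then $\sum_i\lambda_i\Phi_\nu(X_i)=0$ by (22). The observation is then determined by the past, and we set $\beta_t=0$. Otherwise, form the same combination of observations, subtract its known part and normalize. The new observation is equivalent to
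$$\langle u,\beta_t\rangle+\varepsilon_t,$$
where $\varepsilon_t$ is standard normal given $u$ and the past. The vector $\beta_t$ is determined by the past and vanishes for $t<\tau_{\nu^-}$. By (22), $\|\beta_t\|\le Ar_m\Lambda\le2A\Lambda$.

**Step 3: The posterior.** After $t$ observations, $u$ is conditionally Gaussian with mean $\bar u_t$ and covariance
$$\Sigma_t=\Big(N_mI+\sum_{i\le t}\beta_i\beta_i^\top\Big)^{-1}\preceq I/N_m.$$
The means form a martingale starting at zero. Since $N_m\ge N/4$,
$$\mathbb E\big[\|\bar u_t-\bar u_{t-1}\|^2\mid\text{past}\big]=\frac{\|\Sigma_{t-1}\beta_t\|^2}{1+\beta_t^\top\Sigma_{t-1}\beta_t}\le\frac{64A^2\Lambda^2}{N^2}.$$
Stop at time $\min\{\tau_{\nu^-}+t_0-1,T\}$. At most $t_0$ increments are nonzero by then. For small $c_2$, Doob's inequality shows that $\|\bar u_t\|\le1/32$ up to this time, except with probability $1/20$.

On that event, a hit at a time $t\le\tau_{\nu^-}+t_0$ requires $\langle u-\bar u_{t-1},q_m(X_t)\rangle>1/32$. Given the past, this has probability at most $\exp(-N_m/2048)$. A union bound over $t$ proves (27). □

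**Theorem 6.** ***(Minimax complexity)*** *For every integer $p\ge1$, there are $c,C>0$ such that the following holds for the class (C1)–(C3). If $0<\epsilon\le c$ and $N\ge C\log^8(1/\epsilon)$, then for all $1\le k\le\infty$,*
$$c\,\mathcal T_k\le T_k(N,\epsilon)\le C\,\mathcal T_k,$$
*with $\mathcal T_k$ as in Table I.*

*Proof.* The upper bound is Theorem 2. For the lower bound, the parameter choices give
$$Kt_0\asymp\frac{N^2}{A^3\Lambda^2}\asymp\begin{cases}N^2(\epsilon\ell)^{-3},&k=1,\\ N\epsilon^{-3}\ell^{-1},&k\ge2.\end{cases}$$
By (13), this has order $\mathcal T_k$. Suppose $T+1\le Kt_0/2$, so that in particular $T\le CN^2\epsilon^{-6}$.

There are fewer than $2K$ nodes, and each key is atypical with probability at most $2\exp(-cN/J)$. We have $N/J\ge cN^{7/8}$ and $\log(1/\epsilon)\le N^{1/8}$. Thus we may assume that $2K\pi_T\le1/100$, and that all keys are typical with probability at least $99/100$.

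Call a leaf *fast* if the event in (27) occurs. For each leaf, the probability that all keys are typical and that leaf is fast is at most $1/16$. By Markov's inequality, the probability that all keys are typical and at least $K/2$ leaves are fast is at most $1/8$. Hence, with probability at least $3/4$, all of the following hold:

- all keys are typical;
- the event in (26) occurs for no node;
- fewer than $K/2$ leaves are fast.

Suppose the root were hit on this event. Working backwards from the root, all hitting times would be finite and strictly increasing in post-order. More than $K/2$ of their increments would exceed $t_0$, contradicting $T+1\le Kt_0/2$.

The output therefore does not hit the root, and Lemma 3 gives $\|\nabla f(\hat x)\|\ge3\epsilon$. Averaging over the keys, some typical choice has $\mathbb E\|\nabla f(\hat x)\|\ge9\epsilon/4>\epsilon$. By Lemma 4, that problem satisfies (C1)–(C3). □

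The same construction applies when the simulation also returns a gradient.

**Corollary 7.** ***(One gradient per sample)*** *Under the conditions of Theorem 6, suppose each sample can be used at only one point, where it returns both $F$ and $\nabla F$. Then the minimax number of samples for (1) has order $\epsilon^{-3-1/p}$.*

*Proof.* For the upper bound, use (9) with $\nabla F$ in place of $\widehat\nabla f$, and take $V=1$.

For the lower bound, use the construction for $k=2$. Every linear combination of the value and partial derivatives at one point is a limit of two-point combinations, so it satisfies (22). The gates of a node vanish together with their derivatives at points that do not hit it. Step 1 of Lemma 5 therefore remains valid. In Step 2, each sample gives $N+1$ scalar observations. Lemma 5 then holds with $t_0\asymp N/(A\Lambda)^2\asymp\epsilon^{-2}$. The proof of Theorem 6 gives a lower bound of order $Kt_0\asymp\epsilon^{-3-1/p}$. □

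**Remark 1.** Assumption (C3) implies mean-squared smoothness. For $p=1$, Corollary 7 thus shows that mean-squared smoothness does not improve the order $\epsilon^{-4}$ when each sample is queried once, a case left open in [13]. For $p\ge2$, it matches the exponents of the algorithms in [16], [17].

## VI. Conclusions

We determined the minimax cost of finding a stationary point of a smooth nonconvex simulation objective under (C1)–(C3), for every number of evaluations per sample. For small $\epsilon$ and $N\ge C\log^8(1/\epsilon)$, reducing four evaluations per sample to three raises the worst-case total cost by a factor of order $\min\{\sqrt N,\epsilon^{-1/p}\}$. Using more than four saves only a constant factor.

The lower bounds do not cover smaller dimensions. They use Gaussian noise, so the derivative bound $L(\xi)$ is square-integrable but not bounded. The results concern worst-case complexity and do not rank particular Newton recursions near a strongly convex minimum.
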